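# A Square-Root Law for Online, Adjoint-Free Log-Normalization Constant Estimation in Linear-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman methods estimate the log-normalization constant of a filtering model in one pass through the data. They store $N$ vectors, make $q$ forward runs of the model per time step, and never use its adjoint. We determine, up to logarithmic factors, the storage and runs that any such method needs for an accurate estimate, in the worst case over uniformly stable, time-homogeneous, discrete-time linear-Gaussian models of dimension $d$. Arithmetic is not counted, and a data-independent precomputation is allowed. With words of $w\ge\log_2d$ bits and $Nq\le \mathsf c\,d/w^2$, every algorithm has worst-case mean square error at least $\mathsf c\,td/(qw)$ at horizons $t\ge d/(qw)$. Conversely, for polynomial horizons $t\geq d$, a batched deterministic algorithm with $Nq=\mathcal O(d\log d)$ attains any inverse-polynomial accuracy. When $q=N$, the critical ensemble size is therefore $\sqrt d$, up to logarithms. We also give an algorithm without delay for which both $N$ and $q$ are sublinear in $d$. In continuous time, we show that ensemble Kalman-Bucy type estimates have worst-case bias of order at least $dt$ when $Nq\le\mathsf c\,d/w$ and $t\ge Nw/\mathsf c$.

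## 1 Introduction

The normalizing constant of a filter is the likelihood of the data, and model comparison and parameter estimation both depend on it. For a linear-Gaussian model of dimension $d$ it is supplied by the Kalman or Kalman-Bucy filter. These filters store a $d\times d$ covariance matrix and apply the dynamics to each of its columns at every update, which is not possible in large geophysical models.

The ensemble Kalman filter [13] stores only $N$ state vectors and runs the model forward once from each. It treats the model as a black box and needs no adjoint code. Crisan, Del Moral, Jasra and Ruzayqat [9] used its continuous-time version, the ensemble Kalman-Bucy filter (EnKBF), to estimate the log-normalization constant online, with high-dimensional parameter estimation as the goal. For stable, fully observed signals they bounded the $\mathbb L_n$-error at time $t$ by a multiple of $\sqrt{t/N}+t/N$. The dependence of this multiple on $d$ was not determined.

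A multilevel version of their estimate is given in [20], and the theory of the EnKBF is reviewed in [3]. Recent time-uniform results in discrete time either take $N$ larger than $d$ [10], or use structure such as low effective rank or weak spatial coupling [8]. All of these works analyze particular algorithms. They do not say whether some better ensemble method could evaluate the likelihood of a general high-dimensional model with a small ensemble.

We answer this question for all one-pass algorithms that store $N$ vectors of $w$-bit words and make, on average, $q$ forward runs per time step. The contributions are as follows.

1. A lower bound in discrete time. If $w\geq\log_2 d$, $Nq\le\mathsf c\,d/w^2$ and $t\ge d/(qw)$, every algorithm has mean square error (MSE) at least $\mathsf c\,td/(qw)$ on some stable, fully observed model. This holds even with unlimited precomputation and arithmetic (Theorem 4.1).
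2. An algorithm that matches this threshold. For well-conditioned discrete-time models and bounded data, it has error $\epsilon$ with $Nq=\mathcal O(d\ell)$, where $\ell$ is logarithmic in $d$, $t$, $1/\epsilon$ and the size of the data. It uses a precomputation and treats the observations in batches (Theorem 3.1).
3. An algorithm without delay for the same models. For each $\alpha\in(0,1)$ there is $\beta>0$ such that it returns the current likelihood and Kalman mean with $q=\mathcal O(d^\alpha\ell^2)$ and $N=\mathcal O(d^{1-\beta}+\ell)$ (Theorem 3.2).
4. A lower bound in continuous time. If $Nq\le \mathsf c\,d/w$ and $t\ge Nw/\mathsf c$, every estimate of the form used in [9] has bias at least $\mathsf c\,dt$ on some model satisfying the assumptions of that article (Theorem 4.2).

By 1 and 2, the critical ensemble size when $q=N$ is $\sqrt d$, up to logarithms (Corollary 5.1). Below it, no form of localization, inflation, debiasing or learned correction within the budget is accurate for all stable models. Above it, the likelihood is available to high precision with no sparsity or low-rank assumption. With an adjoint, logarithmic $N$ and $q$ suffice, so $\sqrt d$ is the price of not having one.

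Lower bounds for algorithms that can multiply by a matrix but not by its transpose appear in [5, 12, 14, 21]. They count the total number of products and so cannot exceed $d$, a number that a long filtering run soon passes. The obstruction here comes from memory. Classical time-space trade-offs [1, 4] concern problems with many outputs, and the proof of 4 follows their division of time into blocks. The bounds in [7] cover a single output and allow precomputation, but the algorithm there reads individual matrix entries. In 1 the output is one number, and each run may combine all the columns of the matrix. We are not aware of an earlier trade-off of this kind.

Several ideas are borrowed. The proof of 1 uses the pigeonhole argument of Siegel's lemma and a common-information decomposition in the sense of Wyner [24]. It also adapts an eigenvalue count from Vidick's proof [23] of the gap-Hamming bound of Chakrabarti and Regev [6]. The algorithm in 2 rests on polynomial approximation of the inverse of a banded matrix [11]. The algorithm in 3 uses the interpolation device of Alman and Williams [2].

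Section 2 defines the models and the class of algorithms. Section 3 gives the two algorithms, and Section 4 the two lower bounds. Section 5 draws the consequences for ensemble size and parameter estimation.

## 2 Description of the Model and Algorithms

We write $\|\cdot\|$ for the Euclidean and operator norms and $'$ for transposition. For matrices, $\langle M_1,M_2\rangle=\operatorname{tr}(M_1'M_2)$, with norm $\|\cdot\|_{HS}$. The space of symmetric $p\times p$ matrices is $\mathbb S_p$, and $\mathsf P_E$ is the orthogonal projection onto a subspace $E$. The symbols $\mathsf c,\mathsf C$ denote positive absolute constants that may change from line to line.

### 2.1 The Kalman-Bucy Filter

The continuous-time model in $\mathbb R^d$ is
$$dX_s=AX_s\,ds+R_1^{1/2}dW_s,\qquad dY_s=CX_s\,ds+dV_s,\tag{1}$$
where the Brownian motions $W,V$ and the Gaussian vector $X_0$ are independent. The filter mean and covariance solve
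$$d\widehat X_s=A\widehat X_s\,ds+P_sC'd\widehat V_s,\qquad \partial_sP_s=AP_s+P_sA'+R_1-P_sC'CP_s .$$
The innovation $d\widehat V_s=dY_s-C\widehat X_s\,ds$ is a Brownian motion.

Let $m$ be a square-integrable process, adapted to the observations and to independent auxiliary randomness. Set
$$U_t^m=\int_0^t\langle Cm_s,dY_s\rangle-\frac12\int_0^t\|Cm_s\|^2ds .$$
The log-normalization constant $U_t$ corresponds to $m=\widehat X$, and the estimate of [9] takes $m$ to be the ensemble mean. Substituting $dY_s=C\widehat X_s\,ds+d\widehat V_s$ gives, as in [9],
$$\mathbb E[U_t-U_t^m]=\frac12\int_0^t\mathbb E\|C(m_s-\widehat X_s)\|^2ds.\tag{2}$$

### 2.2 The Time-Discretized Model

In practice (1) is discretized. After the noises are normalized, an Euler scheme started at the origin has the form
$$X_n=FX_{n-1}+W_n,\qquad Y_n=CX_n+V_n,\qquad X_0=0,\quad 1\le n\le t,\tag{3}$$
with independent standard Gaussian vectors $W_n,V_n$. We take $C$ to be $d\times d$, adding zero rows if there are fewer observations. The log-density of the data with respect to white noise is
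$$\mathcal U_t(y)=\log\mathbb E\exp\sum_{n=1}^t\Big(\langle CX_n,y_n\rangle-\tfrac12\|CX_n\|^2\Big).$$

For $x=(x_1,\dots,x_t)$ and $x_0=0$, define the symmetric matrix $H_t$ by
$$\langle x,H_tx\rangle=\sum_{n=1}^t\big(\|x_n-Fx_{n-1}\|^2+\|Cx_n\|^2\big),$$
and put $b=(C'y_n)_{n\le t}$. Gaussian integration gives
$$\mathcal U_t(y)=\tfrac12\langle b,H_t^{-1}b\rangle-\tfrac12\log\det H_t .\tag{4}$$
The posterior mean of the signal path is $H_t^{-1}b$, and its last block is the Kalman mean at time $t$. The matrix $H_t$ is block tridiagonal. Its blocks are constant along each diagonal, except for the last diagonal block.

The algorithms of Section 3 assume that, for a known $\kappa\ge2$,
$$\kappa^{-1}I\le H_n\le\kappa I\qquad\text{for all }n\ge1.\tag{5}$$
This holds whenever $\|F\|<1$, with $\kappa$ depending only on $\|F\|$ and $\|C\|$. If $\|F\|\le1/2$ and $C=I$, one can take $\kappa=4$.

### 2.3 Adjoint-Free Algorithms

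Let $N,q,w$ be positive integers. A *run* submits a vector $x\in\mathbb Z^d$ with entries at most $2^w$ in modulus, and receives $Fx$ exactly. By linearity this covers fixed-point inputs on any scale.

**Definition 2.1.** An *$(N,q,w)$-algorithm* knows $d$, $t$ and every coefficient of the model except $F$. It may use independent randomness, and it keeps a state $\sigma_n\in\{0,1\}^{Ndw}$.

1. The initial state $\sigma_0$ is any function of $F$. We call this the precomputation.
2. At step $n$ the algorithm reads $\sigma_{n-1}$ and $Y_n$, makes adaptively chosen runs, and writes $\sigma_n$. It makes at most $qt$ runs over the $t$ steps.
3. The estimate $\widehat{\mathcal U}_t$ is any function of $\sigma_t$ and $F$.

All the maps are measurable, are defined for every input, and may depend on $n$. Computation within a step is unrestricted.

For the model (1), runs return $Ax$. Step $n$ then reads the increments of $Y$ on $[n-1,n]$ and emits a path $(m_s)_{n-1\le s<n}$.

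**Remark 2.1.** A fixed-point implementation of an $N$-member ensemble Kalman filter is an $(\mathcal O(N),N,w)$-algorithm. The same is true of the three EnKBFs in [9], with $q=N/\Delta$ for Euler step $\Delta$. Past observations that are kept count towards the memory. The freedom in parts 1 and 3 of the definition only strengthens the lower bounds: the algorithms of Section 3 access $F$ through runs alone.

### 2.4 Gaussian Estimates

We use four standard facts. A *standard* Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**(G1)** [22, Corollary 5.35] Let $k\le p$. With probability at least $1-2e^{-u^2/2}$, all singular values of a standard $p\times k$ matrix lie within $\sqrt k+u$ of $\sqrt p$.

**(G2)** [15] Under a standard Gaussian measure, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for locally Lipschitz $f$. If two sets are at distance at least $u$ and one has measure at least $1/2$, the other has measure at most $e^{-u^2/2}$.

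**(G3)** [19] If the $p\times r$ matrix $\mathbf v$ has independent $\mathcal N(0,\Sigma)$ rows and $r\le p$, then $\det(\mathbf v'\mathbf v)$ has the law of $\det\Sigma\prod_{i=0}^{r-1}\chi^2_{p-i}$, with independent factors.

**(G4)** [16] The law of a Brownian motion with adapted drift $e_s$ has relative entropy at most $\frac12\mathbb E\int\|e_s\|^2ds$ with respect to Wiener measure. Also, by the data-processing inequality, $\mathbb P(\mathcal B)\log(1/\mathbb Q(\mathcal B))\le \mathrm{KL}(\mathbb P|\mathbb Q)+\log2$ for every event $\mathcal B$.

## 3 Computing the Normalizing Constant

### 3.1 Estimation

Assume (5) and put $T=I-H_t/\kappa$, so that $0\le T\le(1-\kappa^{-2})I$. Truncating the power series of the inverse and the logarithm in (4) at degree $L$ gives
$$\mathcal U_t^L=\frac1{2\kappa}\sum_{n=1}^t\langle b_n,z_n\rangle+\frac{\tau(t)}2-\frac{dt}2\log\kappa,\qquad z=\sum_{j=0}^LT^jb,\qquad\tau(t)=\sum_{j=1}^L\frac{\operatorname{tr}T^j}{j}.\tag{6}$$

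Multiplication by $T$ requires the adjoint. Indeed, with $u_n=x_n-Fx_{n-1}$ and $u_{t+1}=0$,
$$(H_tx)_n=u_n-F'u_{n+1}+C'Cx_n .$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, and call the $d$ runs $F\mathbf e_1,\dots,F\mathbf e_d$ a *sweep*. Since
$$Fv=\sum_jv_jF\mathbf e_j,\qquad (F'v)_j=\langle F\mathbf e_j,v\rangle,$$
one sweep applies $F$ or $F'$ to all the stored vectors at once, and each column can be discarded after use. The model is time-homogeneous, so these vectors may belong to different times. The memory can thus hold a window of times in place of an ensemble of samples.

For a batch length $B\ge L$, the algorithm is as follows.

1. Precompute $\tau(t)$. Divide $\{1,\dots,t\}$ into consecutive intervals of length $B$, the last possibly shorter.
2. For each interval, wait until all observations within distance $L$ of it have arrived. Let $\tilde b$ equal $b$ at those times and zero elsewhere.
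3. Starting from $\tilde z=\tilde b$, repeat $\tilde z\leftarrow\tilde b+T\tilde z$ a total of $L$ times, using two sweeps each time. Add $\langle b_n,\tilde z_n\rangle$ to a running sum for every $n$ in the interval.
4. After the last interval, return (6), with the running sum in place of $\sum_n\langle b_n,z_n\rangle$.

### 3.2 Justification of the Estimator

For $\Lambda\ge1$ and $\epsilon\in(0,1)$, set $\ell=\lceil\log_2(2dt\Lambda/\epsilon)\rceil$.

**Theorem 3.1.** *There is $\mathsf K=\mathsf K(\kappa)$ such that, if*
$$w\ge\mathsf K\ell,\qquad \mathsf K\ell\le N\le\min(d,t),\qquad Nq\ge\mathsf K\,d\ell,$$
*then a deterministic $(N,q,w)$-algorithm satisfies $|\widehat{\mathcal U}_t-\mathcal U_t(y)|\le\epsilon$ for every model obeying (5) and all data with $\max_n\|y_n\|\le\Lambda$. Its precomputation uses at most $\mathsf K\ell^3d^2/N$ runs. Its whole workspace, including that of the precomputation, is at most $Nd$ words.*

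*Proof.* *Truncation.* Condition (5) implies $\|C\|^2\le\kappa$ and $\|F\|^2\le\kappa$, so $\|b\|^2\le\kappa t\Lambda^2$. Summing the two geometric tails gives
$$|\mathcal U_t^L-\mathcal U_t|\le\kappa^2(t\Lambda^2+dt)(1-\kappa^{-2})^L .$$
This is at most $\epsilon/2$ when $L$ is a suitable multiple of $\ell$, depending only on $\kappa$.

*The quadratic term.* As $T$ is block tridiagonal, $z_n$ involves only those $b_i$ with $|i-n|\le L$. Hence $\tilde z_n=z_n$ on the interval being treated. The vector $\tilde b$ occupies at most $3B$ times and each iterate at most $5B$. With $B=\lfloor N/30\rfloor\ge L$, all the arrays fit in $N$ vectors. The number of runs is
$$2dL\lceil t/B\rceil\le240\,dLt/N\le qt .$$

*The trace term.* For $j\le L$, the $n$th diagonal block of $T^j$ involves only blocks of $T$ within distance $L$ of $n$. Let $t\ge2L+1$. This diagonal block depends only on $n$ if $n\le L$, only on $t-n$ if $n\ge t-L$, and on neither in between. Thus $\tau$ is affine on $t\ge2L+1$, and it suffices to find $\tau(2L+1)$ and $\tau(2L+2)$.

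For these two horizons, apply $T,\dots,T^L$ to each of the $\mathcal O(Ld)$ coordinate vectors of the path space. Each occupies $\mathcal O(L)$ state vectors, so they can be handled in $\mathcal O(L^2d/N)$ groups. Each group costs $2dL$ runs.

*Rounding.* Use fixed-point arithmetic with resolution $\eta$. Forming $b$, or applying $T$ once, creates an error of at most $\eta$ times a fixed polynomial in $\kappa,d,t,\Lambda$. Since $\|T\|\le1$, these errors add without being amplified. The extrapolation of $\tau$ multiplies its error by at most $2t$. All the exact quantities are bounded by a fixed polynomial in $\kappa,L,d,t,\Lambda$, and so the final error is at most $\eta$ times such a polynomial. Words of $\mathsf K\ell$ bits therefore prevent overflow and keep this error below $\epsilon/2$. ∎

**Remark 3.1.** When $t\ge d\ell^2$, the precomputation does not change the order of the total number of runs. The arithmetic cost is $\mathcal O(d^2\ell)$ per observation, so the algorithm is not linear in $d$ in that respect. If products with $F'$ are available, one can omit the sweeps and take $B=L$. Both $N$ and $q$ are then $\mathcal O(\ell)$.

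### 3.3 Estimation Without Delay

The preceding algorithm lags behind the data by a number of steps of order $N$. To remove the lag, we must apply $F'$ to a single vector with far fewer than $d$ runs. This can be done with subquadratic storage.

**Lemma 3.1.** *For every $\alpha\in(0,1)$ there is $\beta>0$ with the following property. Let $d=2^n$ be large enough, and let $F$ be any $d\times d$ matrix. One sweep computes at most $2d^{2-\beta}$ linear functionals of $F$ such that, in exact arithmetic, any product $F'x$ can be recovered from these functionals and at most $d^\alpha$ products of $F$ with signed permutations of $x$. The recovery formula is linear, with coefficients at most $2d^4$ in modulus.*

*Proof.* Let
$$\pi_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\pi_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\pi_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\pi_3=\pi_1\pi_2 .$$
For $u\in\{0,1,2,3\}^n$ put $\Pi_u=\pi_{u_1}\otimes\dots\otimes\pi_{u_n}$. These signed permutation matrices form an orthogonal basis, so
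$$F=\sum_uf_u\Pi_u,\qquad f_u=\frac1d\sum_j\langle\Pi_u\mathbf e_j,F\mathbf e_j\rangle .$$
With $h(u)=\#\{i:u_i=3\}$, we have
$$\Pi_u'=(-1)^{h(u)}\Pi_u,\qquad\Pi_v\Pi_u\Pi_v'=\chi_v(u)\Pi_u .$$
Here $\chi_v(u)$ is $-1$ raised to the number of $i$ for which $u_i$ and $v_i$ are nonzero and distinct. The $\chi_v$ form an orthonormal basis for the uniform measure on $\{0,1,2,3\}^n$. A function of a subset of the coordinates involves only those $v$ supported on that subset.

Fix $\theta\in(0,1/8)$. Let $\mathcal I$ be the set of integers within $\theta n$ of $n/4$, and let $j_0=\min\mathcal I$. The polynomial
$$g(x)=(-1)^{j_0}\sum_{0\le i<|\mathcal I|}(-2)^i\binom{x-j_0}{i}$$
has degree at most $2\theta n$ and equals $(-1)^x$ on $\mathcal I$. On $\{0,\dots,n\}$ it satisfies $|g|\le\sum_i2^i\binom{2n}i\le d^4$. Therefore
$$g(h(u))=\sum_{v\in\mathcal V}c_v\chi_v(u),\qquad |c_v|\le d^4,$$
where $\mathcal V$ is the set of $v$ with at most $2\theta n$ nonzero coordinates. Comparing the coefficients of each $\Pi_u$ shows that
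$$F'=\sum_{v\in\mathcal V}c_v\,\Pi_vF\Pi_v'+\sum_{u:\,h(u)\notin\mathcal I}\big[(-1)^{h(u)}-g(h(u))\big]f_u\Pi_u .\tag{7}$$

For small $\theta$ we have $|\mathcal V|\le(3e/(2\theta))^{2\theta n}\le d^\alpha$. By Hoeffding's inequality, the second sum has at most $2\cdot4^ne^{-2\theta^2n}=2d^{2-\beta}$ terms, where $\beta=2\theta^2/\log2$. The $f_u$ in that sum are the stored functionals. ∎

**Theorem 3.2.** *For every $\alpha\in(0,1)$ there are $\beta=\beta(\alpha)>0$ and $\mathsf K=\mathsf K(\kappa,\alpha)$ such that the following holds. If*
$$w\ge\mathsf K\ell,\qquad N\ge\mathsf K(d^{1-\beta}+\ell),\qquad q\ge\mathsf Kd^\alpha\ell^2,$$
*then a deterministic $(N,q,w)$-algorithm makes at most $q$ runs at each step $n\le t$, and reports at that step both $\mathcal U_n(y)$ and the Kalman mean, each within $\epsilon$. This holds for every model obeying (5) and all data with $\max_n\|y_n\|\le\Lambda$.*

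*Proof.* Take $L=\mathcal O(\ell)$ as before. Extend $F$ by zeros to a dimension that is a power of two and is large enough for Lemma 3.1. Precompute the functionals of that lemma, together with $\tau(1),\dots,\tau(2L+2)$.

Write $z^{[n]}$ for the vector $z$ in (6) at horizon $n$. If $i<n-L$, the block $z_i^{[n]}$ does not change when the horizon increases, so its contribution can be kept in a running sum. At step $n$ it remains to compute $z_i^{[n]}$ for $i\ge n-L-1$. This needs the last $2L+2$ observations and $\mathcal O(L^2)$ products with $F$ or $F'$. We obtain the latter from (7).

This yields $\mathcal U_n^L$. It also yields $z_n^{[n]}/\kappa$, which is within $\kappa(1-\kappa^{-2})^L\|b\|$ of the Kalman mean. Formula (7) multiplies the rounding error created in one product by at most a fixed power of $d$. The rounding argument of Theorem 3.1 therefore applies again. ∎

The exponent $\beta$ is small, so Theorem 3.2 is of theoretical rather than practical interest.

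## 4 Lower Bounds

Both proofs put a prior on the model and bound the average error from below. By conditioning on the auxiliary randomness, we may assume that the algorithm is deterministic.

### 4.1 $\mathbb L_2$-Error

**Theorem 4.1.** *There is an absolute constant $\mathsf c>0$ such that the following holds. Suppose that*
$$w\ge\log_2d,\qquad Nq\le\frac{\mathsf c\,d}{w^2},\qquad t\ge\frac d{qw}.$$
*For every $(N,q,w)$-algorithm there is a model (3), with $C=I$ and $\|F\|\le1/2$, such that for data generated by that model*
$$\mathbb E\big[(\widehat{\mathcal U}_t-\mathcal U_t(Y))^2\big]\ge\mathsf c\,\frac{td}{qw}.$$

These models are unit-step Euler schemes for (1) with $A=F-I$, which meets the stability and observation assumptions of [9].

The idea is that, during a block of $r\asymp d/(qw)$ steps, the runs miss an $r$-dimensional subspace entirely, and this subspace has a short description. Once that description and the memory states at the ends of the block are fixed, the data in the block are nearly unconstrained, and so is the action of $F$ on the subspace. Their interaction leaves a variance of order $r^2$ in the likelihood, which later steps cannot recover. We need four lemmas.

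**Lemma 4.1.** *Let $r+2wQ\le k<2^w$. There is a family $\mathcal J$ of at most $3^{kr}$ subspaces of $\mathbb R^k$, each of dimension $r$, with the following property. Any set of at most $Q$ vectors in $\mathbb Z^k$, with entries at most $2^w$ in modulus, is orthogonal to some member of $\mathcal J$.*

*Proof.* Let $\mathcal J$ consist of the spans of $r$ independent vectors in $\{-1,0,1\}^k$. Map each point of $\{0,1\}^k$ to its inner products with the given vectors. Each inner product takes at most $k2^w+1\le2^{2w}$ values, so some fibre has at least $2^{k-2wQ}\ge2^r$ points.

An affine space of dimension $j$ projects injectively onto some $j$ coordinates, and so contains at most $2^j$ points of the cube. Hence the differences of points in the fibre span a space of dimension at least $r$. These differences lie in $\{-1,0,1\}^k$ and are orthogonal to the given vectors. ∎

In the next two lemmas, $p$ exceeds an absolute constant, $1\le r\le p/4$, $c_0=1/20000$, and
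$$\Theta=\Theta_0+\tfrac12\Psi,\qquad\|\Theta_0\|\le4\sqrt p,\tag{8}$$
where $\Theta_0$ is deterministic and $\Psi$ is a standard $p\times r$ matrix.

**Lemma 4.2.** *For every $M\in\mathbb S_p$ and every subspace $E\subset\mathbb S_p$ with $\dim E\ge p^2/8$,*
$$\mathbb P\Big(\|\Theta\|\le4\sqrt p,\ \ \|\mathsf P_E(\Theta\Theta'-M)\|_{HS}\le\frac{p\sqrt r}{20}\Big)\le e^{-c_0pr}.$$

*Proof.* Put $f(\Theta)=\|\mathsf P_E(\Theta\Theta'-M)\|_{HS}$. Then
$$|f(\Theta)-f(\tilde\Theta)|\le(\|\Theta\|+\|\tilde\Theta\|)\,\|\Theta-\tilde\Theta\|_{HS}.\tag{9}$$
Let $S\in\mathbb S_p$ with $\|S\|_{HS}=1$. The parts of $\langle S,\Theta\Theta'\rangle$ that are linear and quadratic in $\Psi$ are uncorrelated, and the quadratic part has variance $r/8$. Summing over an orthonormal basis of $E$ gives $\mathbb Ef^2\ge p^2r/64$. By (G1), (G2) and (9), $\operatorname{Var}f\le\mathbb E\|\Theta\|^2\le\mathsf Cp$.

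For large $p$, Chebyshev's inequality and (G1) now show that the event
$$\{\|\Theta\|\le6\sqrt p,\ f\ge p\sqrt r/10\}$$
has probability at least $1/2$. By (9), its distance from the event in the statement is at least $\sqrt{pr}/100$ in the variable $\Psi$. The result follows from (G2). ∎

**Lemma 4.3.** *Let $\mathcal Z\subset\{z\in\mathbb R^{p\times r}:\|z\|\le4\sqrt p\}$ satisfy $\mathbb P(\Theta\in\mathcal Z)\ge2e^{-c_0pr}$. There is a subspace $E(\mathcal Z)\subset\mathbb S_p$ of dimension at least $p^2/8$, determined by $\mathcal Z$ and $\Theta_0$, such that for all $M\in\mathbb S_p$ and $\Upsilon\in\mathbb R^{p\times r}$,*
$$\operatorname{Var}\big(\langle M,\Theta\Theta'\rangle+\langle\Upsilon,\Theta\rangle\,\big|\,\Theta\in\mathcal Z\big)\ge\frac r{800}\,\|\mathsf P_{E(\mathcal Z)}M\|_{HS}^2 .$$

*Proof.* Let $\mathcal C$ be the conditional covariance operator of $\Theta\Theta'$ on $\mathbb S_p$. Let $E_0$ be its spectral subspace for eigenvalues below $r/800$. The trace of $\mathcal C$ on $E_0$ is less than $p^2r/800$. If $\dim E_0\ge p^2/8$, then Lemma 4.2, with $M$ the conditional mean of $\Theta\Theta'$, shows that this trace is at least $\frac12(p\sqrt r/20)^2=p^2r/800$. Hence $\dim E_0<p^2/8$.

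By linear regression on the $pr$ entries of $\Theta$, the minimum over $\Upsilon$ of the variance in the statement equals $\langle M,(\mathcal C-\mathcal C_1)M\rangle$. Here $0\le\mathcal C_1\le\mathcal C$ and $\operatorname{rank}\mathcal C_1\le pr$. On $E_0^\perp\cap\ker\mathcal C_1$, this quadratic form is at least $r\|M\|_{HS}^2/800$. That space has dimension at least
$$p^2/2-p^2/8-pr\ge p^2/8 .$$
By the min-max principle, we may take $E(\mathcal Z)$ to be the spectral subspace of $\mathcal C-\mathcal C_1$ for eigenvalues at least $r/800$. ∎

For a matrix $\Gamma$ with $p$ rows, define
$$M(\Gamma)=\frac12I-\frac14\Big(I+\frac{\Gamma\Gamma'}{64p}\Big)^{-1}.$$

**Lemma 4.4.** *Let $\Gamma$ be $p\times k$ with $\|\Gamma'\Gamma/p-I\|\le\eta\le1/2$. Let $[J,J_\perp]$ be a $k\times k$ orthogonal matrix in which $J$ has $r$ columns. Then, for an absolute constant $\mathsf C_1$,*
$$\Big\|M(\Gamma)-M(\Gamma J_\perp)-\frac{(\Gamma J)(\Gamma J)'}{260\,p}\Big\|_{HS}\le\mathsf C_1\eta\sqrt r .$$

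*Proof.* Put $a=1/64$, $g=\Gamma J/\sqrt p$, $h=\Gamma J_\perp/\sqrt p$ and $K=(I+ahh')^{-1}$. The Woodbury identity gives
$$M(\Gamma)-M(\Gamma J_\perp)=\frac a4\,Kg\,(I+ag'Kg)^{-1}g'K .$$
The hypothesis implies $\|h'g\|\le\eta$, $\|g'g-I\|\le\eta$ and $\|g\|,\|h\|\le2$. Thus $\|Kg-g\|=a\|Khh'g\|\le\eta$ and $\|g'Kg-I\|\le3\eta$. The right side above therefore differs from $\frac a{4(1+a)}gg'=gg'/260$ by a matrix of norm at most $\mathsf C\eta$ and rank at most $2r$. ∎

*Proof of Theorem 4.1.*

**Step 1: the prior.** Fix $\eta\in(0,1/2]$ with $\mathsf C_1\eta\le1/10400$. Choose an absolute constant $\delta>0$ that is small in terms of $\eta$ and $c_0$, and then $\mathsf c$ small in terms of $\delta$. Set
$$k=\lfloor\delta d\rfloor,\qquad p=d-k,\qquad r=\Big\lfloor\frac k{17qw}\Big\rfloor,\qquad Q=8qr .$$
The hypotheses force $d\ge1/\mathsf c$, so $d$ is as large as we need. They also give
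$$r\ge\frac k{34qw},\qquad Ndw\le kr,\qquad r+2wQ\le k,\qquad 3k\le\frac{c_0p}2,\qquad t\ge17r.\tag{10}$$

Write $x=(x^{(1)},x^{(2)})\in\mathbb R^p\times\mathbb R^k$. For a standard $p\times k$ matrix $\Gamma$, let
$$F=\begin{pmatrix}0&G\\0&0\end{pmatrix},\qquad G=\frac\Gamma{4\sqrt p},\qquad\mathcal G=\{\|\Gamma'\Gamma/p-I\|\le\eta\}.$$
On $\mathcal G$ we have $\|F\|\le1/2$, and $\mathbb P(\mathcal G)\to1$ as $d\to\infty$ by (G1). It is enough to bound $\mathbb E[1_{\mathcal G}(\widehat{\mathcal U}_t-\mathcal U_t)^2]$ below by an absolute multiple of $tr$.

**Step 2: reduction to one block.** Choose $\bar n=\lfloor(t-1)/r\rfloor\ge t/(2r)$ consecutive blocks of $r$ times, starting at time 2. Let $Z_i$ be the $p\times r$ matrix whose columns are the $Y_n^{(1)}$ in block $i$. Let $\mathcal H$ be generated by $\Gamma$, all the $Y_n^{(2)}$, and the $Y_n^{(1)}$ outside the blocks.

For $n\geq2$ we have
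$$Y_{n-1}^{(2)}=W_{n-1}^{(2)}+V_{n-1}^{(2)},\qquad Y_n^{(1)}=GW_{n-1}^{(2)}+W_n^{(1)}+V_n^{(1)}.\tag{11}$$
Given $\mathcal H$, the columns of all the $Z_i$ are therefore independent, with laws
$$\mathcal N\big(GY_{n-1}^{(2)}/2,\ 2I+GG'/2\big).$$
Taking the log-density with respect to white noise gives
$$\mathcal U_t=\Xi_0+\sum_{i=1}^{\bar n}\Xi_i,\qquad\Xi_i=\langle M(\Gamma),Z_iZ_i'\rangle+\langle\Upsilon_i,Z_i\rangle\quad(i\ge1),$$
where $\Xi_0$ and the $\Upsilon_i$ are $\mathcal H$-measurable.

Let $\sigma^{i-1}$ and $\sigma^i$ be the states just before and just after block $i$. Given $\mathcal H$, the state $\sigma^0$ is fixed and $\sigma^i$ is a function of $(\sigma^{i-1},Z_i)$. Prescribing all these states thus imposes a separate condition on each $Z_i$. The $Z_i$ remain independent under this conditioning, while $\widehat{\mathcal U}_t$ becomes constant. Bounding the conditional MSE below by the conditional variance of $\mathcal U_t$ yields
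$$\mathbb E[1_{\mathcal G}(\widehat{\mathcal U}_t-\mathcal U_t)^2]\ge\sum_{i=1}^{\bar n}\mathbb E[1_{\mathcal G}(\Xi_i-\phi_i)^2],\qquad\phi_i=\mathbb E[\Xi_i\mid\mathcal H,\sigma^{i-1},\sigma^i].\tag{12}$$
Fix $i$ and write $Z=Z_i$.

**Step 3: making the model and the data independent.** Let $\mathcal K_0$ be generated by all the noise variables except $W_n^{(1)},V_n^{(1)}$ for $n$ in the block. By (11),
$$[\Gamma,Z]=[\Gamma,\xi]\,S,\qquad S=\begin{pmatrix}I_k&\omega/(4\sqrt p)\\0&\sqrt2I_r\end{pmatrix}.$$
Here $\omega$ is a standard $k\times r$ matrix that is $\mathcal K_0$-measurable, and $[\Gamma,\xi]$ is standard and independent of $\mathcal K_0$.

If $\|\omega\|\le2\sqrt p$, the singular values of $S$ lie in $[1/2,2]$. Given $\mathcal K_0$, the rows of $[\Gamma,Z]$ are then independent Gaussian vectors with covariance $S'S\ge I/4$. On an enlarged probability space we can write, on this event,
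$$[\Gamma,Z]=\Omega+\tfrac12\Psi .$$
Given $\mathcal K_0$, the rows of $\Omega$ are independent $\mathcal N(0,S'S-I/4)$ vectors. The matrix $\Psi$ is standard and independent of $\mathcal K=\mathcal K_0\vee\sigma(\Omega)$.

By (G1), the events
$$\mathcal D=\{\|\omega\|\le2\sqrt p,\ \|\Omega\|\le4\sqrt p\}\quad\text{and}\quad\{\|Z\|\le4\sqrt p\}$$
have probabilities tending to one. We now condition on $\mathcal K$ and work on $\mathcal D$. Then $\Gamma$ and $Z$ are independent, and $Z$ has a law $\nu$ of the form (8). By (11), all data other than $Z$ are functions of $\Gamma$. Hence $\sigma^{i-1}$ and $\Upsilon_i$ are functions of $\Gamma$, and $\phi_i$ is a function of $(\Gamma,\sigma^i)$.

**Step 4: cells.** Order the family $\mathcal J$ of Lemma 4.1. A *label* is a triple $\zeta=(s,s',j)$ of two states and a subspace $j\in\mathcal J$. By (10), there are at most $4^{kr}3^{kr}\le e^{c_0pr/2}$ labels.

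Start the algorithm at the beginning of the block in state $s$, give it a matrix $z$ in place of $Z$, and answer its runs using $\Gamma$. Let $\mathcal Z_\zeta(\Gamma)$ be the set of $z$ with $\|z\|\le4\sqrt p$ for which:

- the algorithm makes at most $Q$ runs during the block;
- it ends the block in state $s'$;
- $j$ is the first member of $\mathcal J$ orthogonal to $x^{(2)}$ for every submitted $x$.

Let $J$ and $J_\perp$ be orthonormal bases of $j$ and $j^\perp$. The key property is that *$\mathcal Z_\zeta(\Gamma)$ depends on $\Gamma$ only through $\Gamma J_\perp$*. To see this, suppose that $z\in\mathcal Z_\zeta(\Gamma)$ and $\tilde\Gamma J_\perp=\Gamma J_\perp$. Every submitted $x^{(2)}$ lies in $j^\perp$, so $\tilde\Gamma x^{(2)}=\Gamma x^{(2)}$. By induction on the runs, the two executions coincide, and $z\in\mathcal Z_\zeta(\tilde\Gamma)$.

For each $\Gamma$, the cells with $s=\sigma^{i-1}$ are disjoint. By Lemma 4.1, they cover all $z$ with $\|z\|\le4\sqrt p$ on which at most $Q$ runs are made. Call a cell *large* if its $\nu$-measure is at least $2e^{-c_0pr}$. The other cells have total measure at most $2e^{-c_0pr/2}$.

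**Step 5: the variance on a large cell.** Fix $\zeta$ and condition also on $\Gamma J_\perp$. This fixes the cell and, if the cell is large, the space $E_\zeta=E(\mathcal Z_\zeta)$ of Lemma 4.3. The matrix $\Gamma J$ is independent of $\Gamma J_\perp$ and has the form (8).

Apply Lemma 4.2 with $\Theta=\Gamma J$ and $M=-260\,p\,M(\Gamma J_\perp)$, and then apply Lemma 4.4. Except with probability $e^{-c_0pr}$, the event $\mathcal G$ implies
$$\|\mathsf P_{E_\zeta}M(\Gamma)\|_{HS}\ge\frac{\sqrt r}{5200}-\mathsf C_1\eta\sqrt r\ge\frac{\sqrt r}{10400}.$$
Now integrate over $\Gamma J_\perp$ and take a union bound over the labels. Outside a set of $\Gamma$ of probability at most $e^{-c_0pr/2}$, the inequality holds on $\mathcal G$ for every large cell.

For such $\Gamma$, Lemma 4.3 shows that $\Xi_i$ has variance at least $c_1r^2$ under $\nu$ conditioned on any large cell, where $c_1=1/(800\cdot10400^2)$. Also, $\phi_i$ is constant on each cell with $s=\sigma^{i-1}$. Summing over these cells gives, on $\mathcal D$,
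$$\mathbb E[1_{\mathcal G}(\Xi_i-\phi_i)^2\mid\mathcal K]\ge c_1r^2\Big(\mathbb P\big(\mathcal G,\ \|Z\|\le4\sqrt p,\ Q_i\le Q\mid\mathcal K\big)-3e^{-c_0pr/2}\Big),$$
where $Q_i$ is the number of runs in block $i$.

**Step 6: conclusion.** Taking expectations gives, for large $d$,
$$\mathbb E[1_{\mathcal G}(\Xi_i-\phi_i)^2]\ge c_1r^2\big(\tfrac34-\mathbb P(Q_i>Q)\big).$$
Since $\sum_iQ_i\le qt$, we have $\sum_i\mathbb P(Q_i>Q)\le t/(8r)\le\bar n/4$. The right side of (12) is therefore at least $c_1r^2\bar n/2\ge c_1tr/4$. The theorem follows from (10). ∎

### 4.2 Bias

We return to continuous time. For estimates of the form $U_t^m$, the lower bound is of the same order as the bias of the trivial choice $m=0$.

**Theorem 4.2.** *There is an absolute constant $\mathsf c>0$ such that the following holds. Consider (1) with $C=I$, $R_1=3I$ and $X_0\sim\mathcal N(0,I)$. Let $Nq\le\mathsf c\,d/w$, and let $t\ge Nw/\mathsf c$ be an integer. For every $(N,q,w)$-algorithm there is $A$ with $\|A+I\|\le1/2$ such that*
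$$\frac12\int_0^t\mathbb E\|m_s-\widehat X_s\|^2ds\ge\mathsf c\,dt .$$
*In particular, if $m$ is adapted and square integrable, then $\mathbb E[U_t-U_t^m]\ge\mathsf c\,dt$.*

*Proof.* Put $p=\lceil d/2\rceil$ and $k=d-p$, and split vectors as before. Let $\Gamma$ be a standard $p\times k$ matrix conditioned on $\|\Gamma\|\le3\sqrt p$. This event has probability at least $1/2$, since $d\geq1/\mathsf c$ is large. Take
$$A=-I+\lambda G,\qquad G=\begin{pmatrix}0&\Gamma/\sqrt p\\0&0\end{pmatrix},\qquad r=\lceil\lambda^{-4}\rceil Nw,$$
where $\lambda<1/8$ is a small absolute constant. The constants $\mathsf C$ below do not depend on $\lambda$. If $\mathsf c$ is small in terms of $\lambda$, then $qr\le k/32$ and $t\ge r+1$.

**Step 1: the filter involves the adjoint.** The matrix $D_s=P_s-I$ satisfies
$$\partial_sD_s=-4D_s+\lambda(G+G')+\lambda(GD_s+D_sG')-D_s^2,\qquad D_0=0 .$$
As long as $\|D_s\|\le2\lambda$, the last two terms have total norm at most $16\lambda^2$. Put $\gamma_s=(1-e^{-4s})/4$. Variation of constants and continuity give, for all $s$,
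$$\|D_s\|<2\lambda,\qquad\|D_s-\lambda\gamma_s(G+G')\|\le4\lambda^2.\tag{13}$$
Also $\partial_s\mathbb E\|X_s\|^2\le-\mathbb E\|X_s\|^2+3d$, so $\mathbb E\|\widehat X_s\|^2\le3d$.

Fix a window $[n_0,n_0+r+1]$ with integer endpoints. On it, define the following functionals of the increments of $Y$, all vanishing at $n_0$:
$$da_s=-2a_s\,ds+dY_s,\qquad d\beta_s=dY_s-a_s\,ds,\qquad dv_s=-2v_s\,ds+\gamma_s\,d\beta_s^{(1)}.$$
Put $e_s=\widehat X_s-a_s$ and $\rho_s=e_s^{(2)}-\lambda\Gamma'v_s/\sqrt p$. Then $d\beta_s=d\widehat V_s+e_s\,ds$, and
$$de_s=-2e_s\,ds+\lambda G\widehat X_s\,ds+D_s\,d\widehat V_s,$$
$$d\rho_s=-2\rho_s\,ds+\big[(D_s-\lambda\gamma_s(G+G'))\,d\widehat V_s\big]^{(2)}-\frac{\lambda\gamma_s}{\sqrt p}\,\Gamma'e_s^{(1)}ds .$$
Using (13), variation of constants and the Itô isometry, we obtain
$$\mathbb E\|e_s\|^2\le\mathsf Cd\,(\lambda^2+e^{-(s-n_0)}),\qquad\mathbb E\|\rho_s\|^2\le\mathsf Cd\,(\lambda^4+e^{-(s-n_0)}).\tag{14}$$

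**Step 2: a reference law.** Since $da_s=-a_s\,ds+d\beta_s$, the path $\beta$ and the increments of $Y$ on the window determine each other. Let $\mathbb P_*$ be the joint law of $(\Gamma,\beta)$. Let $\mathbb Q$ be the law under which $\Gamma$ is standard and $\beta$ is an independent Brownian motion. By (G4) and (14),
$$\mathrm{KL}(\mathbb P_*|\mathbb Q)\le\mathsf Cd\,(\lambda^2r+1).\tag{15}$$

**Step 3: the adjoint cannot be guessed.** Fix $u\in[0,1)$ and put $s_j=n_0+u+j$ for $1\le j\le r$. Let $\mathbf v$ be the matrix with columns $v_{s_j}$. For a state $\sigma$, start the algorithm on the window from $\sigma$, and let $\mathbf m^\sigma$ have columns $\lambda^{-1}(m_{s_j}-a_{s_j})^{(2)}$. Let $\mathcal B_\sigma$ be the event that it makes at most $k/2$ runs and
$$\|\mathbf m^\sigma-\Gamma'\mathbf v/\sqrt p\|_{HS}^2\le\epsilon_0\,rd,$$
where $\epsilon_0$ is an absolute constant chosen below.

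Work under $\mathbb Q$, and condition on $\beta$ and the answers to the runs. Each run reveals $\Gamma$ in at most one new direction, which is determined by $\beta$ and the earlier answers. By induction, $\Gamma$ remains standard Gaussian on the orthogonal complement of these directions. If at most $k/2$ runs are made, this complement contains an orthonormal frame $J$ with $k'=\lfloor k/2\rfloor$ columns.

The rows of $J'\Gamma'\mathbf v/\sqrt p$ are then independent $\mathcal N(0,\mathbf v'\mathbf v/p)$ vectors, while $\mathbf m^\sigma$ is fixed. Multiplying the maximum of their joint density by the volume of a ball gives
$$\mathbb Q(\mathcal B_\sigma)\le(e\,\epsilon_0d/k')^{k'r/2}\ \mathbb E_{\mathbb Q}\big[\det(\mathbf v'\mathbf v/p)^{-k'/2}\big].$$

Under $\mathbb Q$, the rows of $\mathbf v$ are independent centred Gaussian vectors with a common covariance $\Sigma$. Given the earlier entries of a row, each entry has variance at least $c_2=\int_0^1e^{-4(1-s)}\gamma_s^2\,ds>0$. Hence $\det\Sigma\ge c_2^r$. For $p-r<j\le p$, log-convexity of the gamma function gives
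$$\mathbb E\big[(\chi_j^2)^{-k'/2}\big]\le(j-k'-2)^{-k'/2}\le(p/4)^{-k'/2}.$$
By (G3), $\mathbb Q(\mathcal B_\sigma)\le(\mathsf C\epsilon_0)^{k'r/2}$. We fix $\epsilon_0$ so that this is at most $e^{-2rd}$.

There are $2^{Ndw}\le e^{rd}$ states, so $\mathcal B=\bigcup_\sigma\mathcal B_\sigma$ has $\mathbb Q(\mathcal B)\le e^{-rd}$. By (G4) and (15), for small $\lambda$,
$$\mathbb P_*(\mathcal B)\le\mathsf C(\lambda^2+1/r)\le1/4 .$$
The union over states accounts for whatever the algorithm has learned before the window.

**Step 4: conclusion.** Let $\varpi$ be the probability that the actual execution makes more than $k/2$ runs in the window. Note that
$$(m_s-a_s)^{(2)}-\lambda\Gamma'v_s/\sqrt p=(m_s-\widehat X_s)^{(2)}+\rho_s .$$
Step 3, (14) and $r\ge\lambda^{-4}$ therefore give
$$\sum_{j=1}^r\mathbb E\|m_{s_j}-\widehat X_{s_j}\|^2\ge\tfrac12\epsilon_0\lambda^2rd\,\big(\tfrac34-\varpi\big)-\mathsf C\lambda^4rd .$$
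The interval $[0,t]$ contains at least $t/(4r)$ non-overlapping windows. The sum of their $\varpi$ is at most $2qt/k$, so the average is at most $8qr/k\le1/4$. Integrating over $u$, summing over the windows and taking $\lambda$ small proves the first claim. The second follows from (2). ∎

## 5 Application to High-Dimensional Models

### 5.1 The Critical Ensemble Size

An ensemble method runs each stored vector once per step, which corresponds to $q=N$. For the model (3) with $C=I$, define the minimax MSE
$$\mathcal R(N)=\inf_{(N,N,w)\text{-algorithms}}\ \sup_{\|F\|\le1/2}\mathbb E\big[(\widehat{\mathcal U}_t-\mathcal U_t(Y))^2\big].$$

**Corollary 5.1.** *For every $a\ge1$ there are $\mathsf c_a,\mathsf K_a>0$ such that the following holds with $w=\lceil\mathsf K_a\log d\rceil$. For all large $d$ and all $t$ with $d\le t\le d^a$,*
$$\mathcal R(N)\ge t\sqrt d\quad\text{if }N\le\mathsf c_a\frac{\sqrt d}{\log d},\qquad\qquad\mathcal R(N)\le d^{-a}\quad\text{if }N\ge\mathsf K_a\sqrt{d\log d}.$$

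*Proof.* Apply Theorem 3.1 with $\kappa=4$, $\Lambda=d$, $\epsilon=d^{-a}$ and $N=q=\lceil\sqrt{\mathsf Kd\ell}\,\rceil$. Here $\ell=\mathcal O(a\log d)$. Use one further bit to record whether some $\|Y_n\|$ exceeds $d$, and return zero in that case.

The covariance of $Y_n$ is at most $3I$, so this event has probability at most $te^{-\mathsf cd^2}$. By (4), $|\mathcal U_t|\le dt+\sum_n\|Y_n\|^2$, which has a polynomially bounded fourth moment. By the Cauchy-Schwarz inequality, the event contributes $o(d^{-a})$ to the MSE. As $\mathcal R$ is non-increasing, this gives the upper bound and fixes $\mathsf K_a$. The lower bound is Theorem 4.1 with $q=N$ and $\mathsf c_a$ small. ∎

### 5.2 Static Parameter Estimation

Let the models $(F_\theta,C_\theta)$, $\theta\in\Theta$, satisfy (5) with a common $\kappa$. Theorem 3.1 is a pathwise statement, so it applies whether or not the data come from the model being evaluated. Under its conditions,
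$$\sup_{\theta\in\Theta}\big|\widehat{\mathcal U}_{t,\theta}-\mathcal U_{t,\theta}(y)\big|\le\epsilon .$$
Each evaluation takes one pass through the data and its own precomputation. Any maximizer of the computed log-likelihood maximizes the exact one to within $2\epsilon$. For any prior, the ratio of the computed to the exact posterior density lies in $[e^{-2\epsilon},e^{2\epsilon}]$. For $d\le t$, with $t$, $\Lambda$ and $1/\epsilon$ polynomial in $d$, these guarantees need only $N=q=\mathcal O(\sqrt{d\log d})$.

**Remark 5.1.** The lower bounds concern dense, unstructured models, and do not conflict with results that exploit spatial locality [8, 17]. They concern the value of the likelihood, and do not exclude estimating $\theta$ without evaluating it.

Three questions are left open. The threshold in Theorem 4.1 is sharp up to logarithms, but the MSE below it may be larger than $td/(qw)$. We do not know whether $Nq=d^{1+o(1)}$ can be attained without delay. Finally, the matching upper bound is proved only in discrete time. In continuous time the likelihood involves iterated integrals of the observation path [18], and these introduce a separate discretization error.
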